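\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Convex Regularization of Case-Specific Parameters\\ for High Breakdown Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares regression can be protected against outlying responses by giving each case its own parameter and penalizing these parameters. With the $\ell_1$ penalty, one leverage point can still ruin the fit, and this failure is often attributed to convexity. We show that convexity is no obstacle when the penalty may depend on the design and couple the cases. For designs in general position, an explicit norm attains the largest breakdown point available to a regression equivariant estimator, under replacement of both covariates and responses.

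What limits robustness is the number of cases that interact. A penalty has order $j$ if it is a sum of convex terms, each involving $j$ cases. With $p\ge2$ coefficients and sample size tending to infinity, we study the best breakdown point that Lipschitz penalties of order $j$ can guarantee over all designs in general position. It equals $1/(2p)$ for $j=1$, lies between $j/(8p)$ and $j/(2p)$ for $j\le p$, and equals $1/2$ for $j\ge p+1$. For $p\ge3$, no order below $p+1$ attains $1/2$.
\end{abstract}

\section{Introduction}

One way to handle outliers in regression is to add a parameter for every case and let a penalty decide how much of each response to discount. Lee, MacEachern and Jung (2012) developed this idea into a general method for modifying statistical procedures. Among their aims was a convex criterion that resists both outlying responses and high leverage cases. For squared error they used the $\ell_1$ penalty, which reproduces Huber's estimator. That estimator can be carried arbitrarily far by changing the covariates and the response of one case.

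She and Owen (2011) documented this weakness and turned to nonconvex penalties. Referring to Rousseeuw and Leroy (1987), they described convex criteria as inherently incompatible with robustness. The standard estimators with breakdown point near $1/2$ seem to support this view. Repeated medians (Siegel, 1982) are defined without a criterion, while least median of squares (Rousseeuw, 1984) and MM-estimators (Yohai, 1987) have nonconvex criteria. Even when only responses are contaminated, the usual convex M-estimators fall well short of the best equivariant estimators (Ellis and Morgenthaler, 1992; Mizera and M\"uller, 1999).

A convex criterion can, however, make use of the design. Weighting cases by their covariates gives some protection against leverage (Giloni, Simonoff and Sengupta, 2006), although the breakdown points of the classical weighted M-estimators tend to zero as the number $p$ of coefficients grows (Maronna, Bustos and Yohai, 1979). Filtering the covariates before Huber regression tolerates a small constant fraction of outliers, under distributional assumptions on the design (Pensia, Jog and Loh, 2020). A convex criterion can also couple cases. The spatial median of the exact fits to all subsets of $p$ cases is an example, with breakdown point about $(\log2)/p$ (Dang et al., 2008). In sparse recovery, Traonmilin, Gribonval and Vaiter (2021) sought the best convex penalty among those that do not depend on the measurement matrix.

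This paper asks what convex case-specific penalties can achieve when both kinds of freedom are allowed. With unrestricted coupling, they reproduce every continuous regression equivariant estimator that vanishes at zero and grows at most linearly, and they attain the maximal breakdown point. The substantive question is then how much coupling is needed. Our main result is that, for large samples and in the worst case over designs in general position, terms involving $j\le p$ cases support a breakdown point of order $j/p$ and no more. Terms involving $p+1$ cases support $1/2$. For Lipschitz penalties and $p\ge3$, this threshold is exact.

Section 2 sets out the framework and identifies the estimators that it generates. Section 3 constructs a norm with maximal breakdown point. Section 4 relates the breakdown point to the order of the penalty. Section 5 discusses the scope of the results, and the Appendix contains the two longer proofs.

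\section{Convex Modeling Procedures}

\subsection{Penalties and Breakdown}

Let $X$ be an $n\times p$ design matrix with rows $x_i^\top$, where $n\ge p$, and let $y\in\R^n$ be the response. We minimize
\begin{equation}\label{eq:crit}
L(\beta,\gamma)=\tfrac12\|y-X\beta-\gamma\|^2+J(\gamma)
\end{equation}
over $\beta\in\R^p$ and $\gamma\in\R^n$. A \emph{penalty} is a closed convex function $J:\R^n\to[0,\infty]$ with $J(0)=0$. It may depend on the observed design, but not on $y$. A \emph{fit} is the component $\hat\beta$ of any minimizer $(\hat\beta,\hat\gamma)$. We use the Euclidean norm for vectors and the Frobenius norm for matrices. The projection onto the orthogonal complement of the column space of $X$ is $Q$. A subscript $S$ selects the cases in $S$, with zeros filled in elsewhere when a vector in $\R^n$ is needed.

Two facts about a minimizer will be used repeatedly. The move $(\beta,\gamma)\mapsto(\beta-v,\gamma+Xv)$ leaves the squared term unchanged, so
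\begin{equation}\label{eq:coset}
J(\hat\gamma)\le J(\hat\gamma+Xv)\qquad\text{for all }v\in\R^p.
\end{equation}
Also, the adjusted residual $y-X\hat\beta-\hat\gamma$ is a subgradient of $J$. Its norm is therefore at most $\lambda$ if $J$ is $\lambda$-Lipschitz.

A design is in \emph{general position} if every $p$ of its rows are linearly independent. A rule assigning a penalty to each design \emph{withstands $k$ outliers} if the following holds for every sample whose design is in general position: over all replacements of $k$ cases $(x_i,y_i)$ by arbitrary values, fits exist and form a bounded set. The penalty is computed from the contaminated design, which need not be in general position. Thus the replacement breakdown point exceeds $k/n$ at every such sample. No regression equivariant estimator withstands more than $\lfloor(n-p)/2\rfloor$ outliers (Rousseeuw and Leroy, 1987, Chapter 3).

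We call the $n-k$ retained cases \emph{clean}. A \emph{clean constant} may depend on the original design, but not on the replacement.

\subsection{Estimators Generated by Convex Penalties}

Fix a design of rank $p$. Consider estimators $t:\R^n\to\R^p$ such that, for some $C$,
\begin{equation}\label{eq:equiv}
t(y+Xv)=t(y)+v,\qquad t(0)=0,\qquad \|t(y)\|\le C(1+\|y\|).
\end{equation}
These conditions hold for any regression and scale equivariant estimator that is bounded on bounded sets.

\begin{theorem}\label{thm:rep}
If $t$ satisfies \eqref{eq:equiv}, there is a Lipschitz penalty whose set of fits at each $y$ is the convex hull of the limits of $t(y_m)$ along sequences $y_m\to y$. An estimator is the unique fit of some Lipschitz penalty at every $y$ if and only if it is continuous and satisfies \eqref{eq:equiv}.
\end{theorem}

The proof lifts the graph of the estimator onto a strictly convex function. Baes, Diehl and Necoara (2008) used this device to represent continuous feedback laws by convex programs.

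\begin{proof}
Let $\phi(u)=(1+\|u\|^2)^{1/2}-1$, and let $u(y)$ minimize $\frac12\|Qy-u\|^2+\phi(u)$. Then $u(y)$ lies in the range of $Q$, and $Qy=u(y)+\nabla\phi(u(y))$. Put
\[
g(y)=y-Xt(y)-\nabla\phi(u(y)),
\]
so that $Qg(y)=u(y)$ and $g(y)=g(Qy)$. Let $\Gamma$ be the closure of the range of $g$. It contains zero, and its points satisfy $\|\gamma\|\le C'(1+\|Q\gamma\|)$. Define $J$ to be the largest convex minorant of
\[
f(\gamma)=\phi(Q\gamma)+\operatorname{dist}(\gamma,\Gamma).
\]
Like $f$, it is $2$-Lipschitz. Moreover $J(\gamma)\ge\phi(Q\gamma)$, with equality on $\Gamma$.

Fix $y$, write $u=u(y)$, and let $\Gamma_u=\{\gamma\in\Gamma:Q\gamma=u\}$. This set is nonempty and compact, and $J=\phi(u)$ on its convex hull. Suppose that $Q\gamma_0=u$ and that $\gamma_0$ lies outside this hull. Choose an affine function $\ell$ that is positive at $\gamma_0$ and negative on $\Gamma_u$. The continuous function
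\[
R(\gamma)=f(\gamma)-\phi(u)-\nabla\phi(u)^\top(Q\gamma-u)
\]
is nonnegative and vanishes only on $\Gamma_u$. It grows at least linearly, by the growth bound on $\Gamma$ and because $\|\nabla\phi(u)\|<1$. Hence $s\ell\le R$ for some $s>0$. So $f-R+s\ell$ is an affine minorant of $f$, which gives $J(\gamma_0)>\phi(u)$.

After minimization over $\beta$, the criterion is $\frac12\|Qy-Q\gamma\|^2+J(\gamma)$. Its minimizers are therefore exactly the points of the convex hull of $\Gamma_u$. By equivariance, $\Gamma_u$ consists of the points $y-Xb-\nabla\phi(u)$ for which $b$ is a limit of $t(y_m)$ with $y_m\to y$. This proves the first statement and the sufficiency in the second.

Conversely, suppose that a Lipschitz penalty has unique fits $t(y)$. Equivariance and $t(0)=0$ are immediate. The effective loss $F(r)=\min_\gamma\{\frac12\|r-\gamma\|^2+J(\gamma)\}$ is convex and Lipschitz. Uniqueness at $y=0$ gives $F(Xv)\ge c\|v\|$ for $\|v\|\ge1$, with $c>0$. Now $F(y-Xt(y))\le F(y)$ gives linear growth. Since $t$ is locally bounded and has a closed graph, it is continuous.
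\end{proof}

\subsection{From Seminorms to Penalties}

The remaining constructions are seminorms, and each is verified through the same inequality. Write $Y$ for the largest $|y_i|$ over the clean cases.

\begin{proposition}\label{prop:semi}
Assign a seminorm $N$ to each design. Suppose that, whenever $X$ arises by replacing $k$ rows of a design in general position,
\begin{equation}\label{eq:growth}
N(y-X\beta)\ge N(y)+c\|\beta\|-CY\qquad\text{for all }y,\beta,
\end{equation}
with clean constants $c,C>0$. Fix $\lambda>0$, and let $J$ be any positive multiple of $N$ that is $\lambda$-Lipschitz. The multiple may depend on $X$. Then $J$ withstands $k$ outliers.
\end{proposition}

\begin{proof}
With $e=y-X\beta-\gamma$, the criterion is at least $\frac12\|e\|^2-\lambda\|e\|+J(y-X\beta)$. By \eqref{eq:growth} it is coercive, so fits exist. At a minimizer $\|e\|\le\lambda$, and \eqref{eq:coset} gives $N(y-e-X\hat\beta)\le N(y-e)$. Applying \eqref{eq:growth} to $y-e$ yields $c\|\hat\beta\|\le C(Y+\lambda)$.
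\end{proof}

\section{High Breakdown Regression}

\subsection{A Convex Majority Vote}

Let $S$ be a set of $j$ cases, let $1\le q\le j$, and put $d=j-q+1$. Let $\mathcal T$ be a nonempty family of $q$-subsets of $S$. We think of $u=(u_T)_{T\in\mathcal T}$ as a collection of estimates of one number, each computed from $q$ cases. For $0\le s<d$, define
\[
U_s(u)=\max_{G}\ \min_{T\in\mathcal T,\,T\subset G}u_T,
\]
where $G$ ranges over the $(j-s)$-subsets of $S$ that contain a member of $\mathcal T$. Set
\begin{equation}\label{eq:psi}
\psi(u)=\frac1d\sum_{s=0}^{d-1}\{U_s(u)_++U_s(-u)_+\}+\sum_{\{T,T'\}\subset\mathcal T}|u_T-u_{T'}|.
\end{equation}
The first sum pools all possible numbers $s$ of discarded cases, in the spirit of generalized minimum distance decoding (Forney, 1966). The second makes the total convex, much as any set function becomes submodular when a suitable submodular function is added (Narasimhan and Bilmes, 2005). It is unaffected by a common shift of the $u_T$, so it does not influence the vote.

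\begin{proposition}\label{prop:vote}
The function $\psi$ is a seminorm, and $\psi(u)\le\Lambda\|u\|_\infty$ with $\Lambda=2+|\mathcal T|^2$. If $B\subset S$ and $\mathcal T$ contains every $q$-subset of $S\setminus B$, then for all $w\in\R$,
\begin{equation}\label{eq:vote}
\psi(u+w\mathbf 1)\ge\psi(u)+\Big(1-\frac{2|B|}{d}\Big)|w|-2\Lambda\max_{T\cap B=\emptyset}|u_T|,
\end{equation}
where an empty maximum is zero.
\end{proposition}

\begin{proof}
Evenness, homogeneity and the bound are clear. By continuity, it suffices to check convexity on lines along which ties between coordinates occur one at a time. Between ties each $U_s(\pm u)$ is linear, so $\psi$ is convex there. At a tie $u_T=u_{T'}$, let $\Delta$ be the absolute difference of the slopes of these two coordinates. Each $U_s$ either follows the same coordinate on both sides or switches between the tied pair. The slope of the first part of \eqref{eq:psi} therefore falls by at most $2\Delta$, while that of the second rises by $2\Delta$. This proves convexity.

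For \eqref{eq:vote}, set $u_T$ to zero for all $T$ disjoint from $B$. The last term pays for this change. By evenness, assume $w>0$, and note that $U_s(u+w\mathbf1)=U_s(u)+w$. If $s\ge|B|$, some $G$ avoids $B$, so $U_s(u)\ge0$. Thus at least $d-|B|$ of the terms $U_s(u)_+$ rise by $w$, and none falls. If $s<d-|B|$, every $G$ contains a $q$-subset avoiding $B$, so $U_s(-u)\le0$. Thus at most $|B|$ of the terms $U_s(-u)_+$ fall, each by at most $w$.
\end{proof}

\subsection{Maximal Breakdown Point}

Take $S$ to be the whole sample and $q=p$. Let $\mathcal T$ consist of the $p$-subsets with $X_T$ invertible. Write $b_T(\gamma)=X_T^{-1}\gamma_T$ for the exact fit to the cases in $T$, with coordinates $b_{T,l}(\gamma)$. For a design of rank $p$, define
\begin{equation}\label{eq:max}
N_0(\gamma)=\sum_{l=1}^p\psi\big((b_{T,l}(\gamma))_{T\in\mathcal T}\big),\qquad
J(\gamma)=\lambda\{\|Q\gamma\|+N_0(\gamma)/\kappa\},
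\end{equation}
where $\kappa=\max_{\|\gamma\|=1}N_0(\gamma)$.

\begin{theorem}\label{thm:max}
For every $\lambda>0$, the penalty \eqref{eq:max} is a norm and withstands $\lfloor(n-p)/2\rfloor$ outliers. Whenever $\|Qy\|\le\lambda$, its only fit is the least squares estimate.
\end{theorem}

\begin{proof}
We have $b_T(y-X\beta)=b_T(y)-\beta$. In particular $N_0(Xv)=\|v\|_1$, so $J$ is a norm. Let $B$ be the set of $k\le(n-p)/2$ replaced cases. The contaminated design has rank $p$, and $\|b_T(y)\|\le CY$ for clean $T$. Proposition \ref{prop:vote} gives \eqref{eq:growth} for $N_0$, with $c=1-2k/(n-p+1)>0$. Since $QX=0$, the same holds for $N_0+\kappa\|Q\cdot\|$. The penalty $J$ is a $2\lambda$-Lipschitz multiple of this norm, so Proposition \ref{prop:semi} applies.

If $\|Qy\|\le\lambda$, then
\[
L(\beta,\gamma)\ge\tfrac12\|Qy\|^2+\tfrac12\|Q\gamma\|^2+\lambda N_0(\gamma)/\kappa .
\]
The value $\frac12\|Qy\|^2$ is thus attained only with $\gamma=0$ and the least squares estimate.
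\end{proof}

For example, suppose the linear model holds with independent $N(0,\sigma^2)$ errors, and take $\lambda\ge2\sigma\sqrt n$. The fit then has maximal breakdown point and equals least squares with probability tending to one.

This construction and those below can be made affine equivariant. Among the sets of $n-k$ cases in general position, choose one that minimizes the ratio of the largest to the smallest $|\det X_T|$ over its $p$-subsets, breaking ties by index. Let $T_0$ be its first $p$ cases, and compute the penalty from $XX_{T_0}^{-1}$. The ratio is at most a clean constant, and the chosen set contains at least $n-2k\ge p$ clean cases. By Cramer's rule, $X_{T_0}$ and its inverse are bounded by clean constants, so the bounds are preserved.

\section{Order of the Penalty}

\subsection{Breakdown Point as a Function of Order}

The $\ell_1$ penalty treats cases one at a time, whereas \eqref{eq:max} couples all of them. Between these extremes, say that a penalty has \emph{order $j$} if
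\[
J(\gamma)=\sum_{|S|=j}J_S(\gamma_S),
\]
where each $J_S$ is a penalty on $\R^S$ and may depend on the entire design. Order one includes Huber regression with a separate design-dependent bending constant for each case.

Let $\varepsilon^*(j,p)$ be the supremum of those $\varepsilon$ for which, for all sufficiently large $n$, some rule using Lipschitz penalties of order $j$ withstands $\lfloor\varepsilon n\rfloor$ outliers.

\begin{theorem}\label{thm:main}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] For $1\le j\le p$,
\[
\frac{j}{8p}\le\varepsilon^*(j,p)\le\frac{j}{2p},
\qquad\text{and}\qquad \varepsilon^*(1,p)=\frac1{2p}.
\]
\item[(b)] For $j\ge p+1$, $\varepsilon^*(j,p)=1/2$.
\item[(c)] For $p\ge3$, $\varepsilon^*(p,p)<1/2$.
\item[(d)] For $j\le p$, the supremum is still at most $j/p$ if the Lipschitz requirement is dropped.
\end{enumerate}
The upper bounds hold even when only responses are contaminated.
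\end{theorem}

We prove (b), (d) and the upper bound in (a) in this section. The lower bounds in (a) and part (c) are proved in the Appendix.

\subsection{Penalties of Order $p+1$}

In general position, $p+1$ is the smallest number of cases that can contradict a linear model. A subset of this size can therefore abstain when its exact fits disagree. The threshold for disagreement must reflect how nearly degenerate the design is, in a way that the replaced rows cannot inflate for most clean cases.

Fix $\varepsilon<1/2$, put $k=\lfloor\varepsilon n\rfloor$, and let $m>p$ be an integer to be chosen. Define the \emph{width} of a set of cases as the minimum, over its $p$-subsets $T$ and unit vectors $v$, of
\[
\max_{i\in T}|x_i^\top v|/\|x_i\|.
\]
A set with a zero row has width zero. Repeatedly remove from the sample a group of $m$ cases of greatest width, stopping when no such group has positive width. For each grouped case $i$, let $\omega_i\in(0,1]$ be the width of its group.

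Consider the $(p+1)$-subsets $S$ of grouped cases in which every $p$ rows are independent. Let $\bar b_S(\gamma)$ be the average of the fits $b_T(\gamma)$, $T\subset S$, and let $D_S(\gamma)$ be their diameter. Define the seminorm
\begin{equation}\label{eq:balls}
N(\gamma)=\sum_S\max\{\|\bar b_S(\gamma)\|,\,L_SD_S(\gamma)\},\qquad L_S=2/\min_{i\in S}\omega_i .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We verify \eqref{eq:growth}. Write $\bar b_S$, $D_S$ and $b_T$ for the values at $y$. The term for $S$ in $N(y-X\beta)$ is $\max\{\|\bar b_S-\beta\|,L_SD_S\}$.

Let $\omega_0>0$ be the width of the original design. Call a case \emph{sound} if it is clean, grouped and has $\omega_i\ge\omega_0$. While $m$ clean cases remain, the group removed has width at least $\omega_0$. So all but at most $k+m$ cases are sound. If $S$ consists of sound cases, its term exceeds its value at $\beta=0$ by at least $\|\beta\|-CY$.

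Every term falls by at most $\|\beta\|$. Choose a clean constant $K$ with $K\omega_0\|x_i\|\ge1$ for all clean $i$, and call $S$ \emph{harmful} if $\|\bar b_S\|>L_SD_S+KY$. A term that is not harmful falls by at most $KY$.

Suppose that a harmful $S$ contains a sound case $i$, and let $T=S\setminus\{i\}$. Then
\[
\|b_T\|\ge\|\bar b_S\|-D_S>D_S/\omega_i+KY.
\]
Another exact fit within $S$ passes through case $i$, so
\[
|x_i^\top b_T|\le Y+\|x_i\|D_S<\omega_i\|x_i\|\|b_T\|.
\]
For a given $T$, fewer than $p$ cases in each group satisfy this inequality. Hence at most $pn^{p+1}/m$ harmful subsets contain a sound case. At most $\binom{k+m}{p+1}$ subsets contain none. Summing, we obtain \eqref{eq:growth} with
\[
c=\binom{n-k-m}{p+1}-\binom{k+m}{p+1}-\frac{pn^{p+1}}m .
\]
This is positive for all large $n$ once $m$ is large in terms of $\varepsilon$ and $p$. Proposition \ref{prop:semi} gives $\varepsilon^*(j,p)\ge1/2$ for $j\ge p+1$. Regression equivariance gives the reverse inequality.
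\end{proof}

\subsection{Penalties of Lower Order}

The obstruction for $j\le p$ comes from nearly banded designs. Let row $i$ of $X^0$ be supported on $j$ cyclically consecutive columns, starting at column $i$ modulo $p$. Any $j$ rows can be matched to distinct columns in their supports. For generic entries, every $j$ rows are therefore linearly independent. The columns $z_1,\ldots,z_p$ of $X^0$ have supports $Z_1,\ldots,Z_p$ of size $jn/p+O(1)$. By the rank property, there is $\rho>0$ such that, for every $j$-subset $S$,
\begin{equation}\label{eq:hull}
\operatorname{conv}\{\pm(z_l)_S:1\le l\le p\}\supset\{u\in\R^S:\|u\|\le2\rho\}.
\end{equation}
Let $X$ be in general position, with $\|X-X^0\|\le\delta$. The number $\delta$ will be small in terms of $X^0$, and is chosen before the penalty. Fix any response $y_0$, and let $e_1,\ldots,e_p$ be the standard basis of $\R^p$.

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
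Suppose that a penalty of order $j$ withstands $\max_l|Z_l|$ outliers. Put $g(r)=\sup_{\|\gamma\|\le r}J(\gamma)$, and consider the $2p$ responses $y=y_0\pm tz_l$ for large $t$. The choice $\beta=\pm te_l$ leaves a residual of norm at most $2\delta t$. Taking $\gamma$ to be zero or this residual shows that the minimum of \eqref{eq:crit} is at most
\[
\mu=\min\{2\delta^2t^2,\,g(2\delta t)\}.
\]
Since the fits are bounded, the minimizers satisfy $\|\hat\gamma\mp tz_l\|\le3\delta t$ and $J(\hat\gamma)\le\mu$.

If $3\delta\le\rho$, then \eqref{eq:hull} and a comparison of support functions show that the convex hull of the $2p$ vectors $\hat\gamma_S$ contains the ball of radius $\rho t$. Each $J_S$ is at most $\mu$ on that ball. Thus $g(\rho t)$ is finite, and by convexity
\[
g(\rho t)\le\binom nj g(2\delta t)\le\binom nj\frac{2\delta}{\rho}\,g(\rho t).
\]
For small $\delta$ this forces $J\equiv0$. Every $\beta$ is then a fit, a contradiction.
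\end{proof}

For Lipschitz penalties we can gain a factor of two. Suppose that such a penalty withstands $k$ outlying responses at a design $X$. Define
\[
N_S(u)=\lim_{t\to\infty}\frac{J_S(tu)+J_S(-tu)}t,\qquad N=\sum_SN_S .
\]
These are finite seminorms, and $N\not\equiv0$ because $J\not\equiv0$. If $u$ has at most $k$ nonzero entries and $y=y_0\pm tu$, then $\hat\gamma=\pm tu+O(1)$. Use $\pm tv$ in \eqref{eq:coset}, add the two inequalities and divide by $t$. In the limit,
\begin{equation}\label{eq:ef}
N(u)\le N(u+Xv)\qquad\text{for all such }u\text{ and all }v.
\end{equation}

The next result uses the symmetrization method of Minsky and Papert (1969).

\begin{proposition}\label{prop:bal}
For each $j$ and $\zeta\in(0,1/2)$, there are $c>0$ and $n_0$ with the following property. Let $N$ be a sum of seminorms, each involving $j$ coordinates, and let $z$ be supported in a set $Z$ with $|Z|\ge n_0$. Then some $B\subset Z$ satisfies
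\[
|B|\le(\tfrac12+\zeta)|Z|,\qquad N(z_B)-N(z-z_B)\ge cN(z).
\]
\end{proposition}

\begin{proof}
Include each element of $Z$ in $B$ independently with probability $t$, and set
\begin{equation}\label{eq:h}
h(t)=E\{N(z_B)-N(z-z_B)\}.
\end{equation}
This is a polynomial of degree at most $j$, with $h(1)=N(z)$ and $h(1-t)=-h(t)$. By equivalence of norms on such polynomials and by antisymmetry, $h(t)\ge2cN(z)$ for some $t$ with $|t-1/2|\le\zeta/2$, where $c>0$ depends only on $j$ and $\zeta$. The variable in \eqref{eq:h} is at most $N(z)$ in absolute value. For large $|Z|$, the size restriction fails with probability at most $c$. The result follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}(a)]
Choose $l$ to maximize $N(z_l)$, and call the maximum $M$. By \eqref{eq:hull}, $N(\gamma)\le CM\|\gamma\|$, with $C$ depending only on $X^0$. In particular $M>0$. Apply Proposition \ref{prop:bal} to $z=z_l$. If $k\ge(1/2+\zeta)|Z_l|$, then \eqref{eq:ef} with $u=z_B$ and $v=-e_l$ gives
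\[
cM\le N(z_B)-N(z-z_B)\le C\delta M.
\]
This is impossible for small $\delta$. Since $|Z_l|/n\to j/p$ and $\zeta$ is arbitrary, the bound follows.
\end{proof}

The matching construction for $j\le p$ faces the difficulty that $j$ cases cannot estimate all of $\beta$. Different subsets estimate different projections of it, so the vote \eqref{eq:psi} does not apply directly. In the Appendix we use Ramsey's theorem to form clusters within which these projections nearly agree. A fixed point argument then selects coordinates in which the clusters together measure all directions equally.

\section{Discussion}

Convex regularization of case-specific parameters can resist high leverage outliers up to the limit set by equivariance. Theorem \ref{thm:rep} explains why: once the penalty is tailored to the design, convexity places almost no restriction on the estimator. Theorem \ref{thm:main} identifies a restriction that does matter. A convex penalty that guarantees a fixed positive breakdown point at all designs in general position must couple a number of cases proportional to $p$. In particular, no scheme of covariate-based weights and bending constants can give such a guarantee.

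Convexity alone does not make a procedure fast. The norm \eqref{eq:max}, as written, involves exponentially many subsets. The penalty \eqref{eq:balls} leads to a second-order cone program with $O(n^{p+1})$ terms, and its groups can be found in time polynomial in $n$ for fixed $p$ and $\varepsilon$. The construction for $j\le p$ may require very large $n$.

Breakdown is a qualitative property, and the clean constants in our bounds can be large. The upper bounds concern the least favorable design, so particular designs may allow more. We have not determined the exact value of $\varepsilon^*(j,p)$ for $2\le j\le p$, where a factor of four separates the bounds.

\section*{Appendix}

\subsection*{Proof of the lower bounds in Theorem \ref{thm:main}(a)}

Let $q=\lceil j/2\rceil$, $d=j-q+1$ and
\[
\varepsilon_0=\frac{qd}{2pj}.
\]
Then $\varepsilon_0\ge j/(8p)$, and $\varepsilon_0=1/(2p)$ when $j=1$. Fix $\varepsilon<\varepsilon'<\varepsilon_0$ and put $k=\lfloor\varepsilon n\rfloor$. Choose $m>p$ with $\varepsilon m/(m-p)<\varepsilon'$. A small number $\eta>0$, depending only on $p$, $j$ and $\varepsilon'$, will be specified below.

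\medskip\noindent\emph{Clusters.}
Let $H$ be a symmetric $p\times p$ matrix of trace zero. For a $q$-subset $T$ with independent rows, let $P_T(H)$ be the orthogonal projection onto the row space of $X_Te^H$.

Partition the set of rank $q$ projections into finitely many pieces of diameter less than $\eta$, and color $T$ by the piece containing $P_T(H)$. Ramsey's (1930) theorem states that, for a fixed number of colors, every coloring of the $q$-subsets of a sufficiently large set has an $m$-subset whose $q$-subsets all have one color. Let $R\ge m$ be a sufficient size. It does not depend on $X$, $H$ or $n$.

A \emph{packing} is a family of disjoint $m$-sets of cases, called \emph{clusters}, with two properties. Every $q$ rows in a cluster are independent, and the uncovered cases do not include $R$ cases in general position. Its \emph{spread} at $H$ is the largest $\|P_T(H)-P_{T'}(H)\|$ over $T,T'$ in a common cluster. For every $H$, repeated use of Ramsey's theorem produces a packing with spread less than $\eta$.

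Choose a packing with probability proportional to $(\eta-\text{spread})_+$. Then choose, uniformly at each stage, a cluster in it, a $j$-subset $S$ of the cluster, and a $q$-subset $T$ of $S$. Write $E_H$ for expectation under this scheme. The probabilities are continuous in $H$ and depend only on the observed design.

Every packing misses fewer than $R$ clean cases. For large $n$ it is therefore nonempty, and replaced cases make up at most a fraction $k/(n-R)$ of those it covers. With $B$ the set of replaced cases, it follows that, for large $n$,
\begin{equation}\label{eq:frac}
E_H|S\cap B|\le\varepsilon'j,\qquad
\Pr{}_H(\text{the cluster has fewer than }p\text{ clean cases})\le\varepsilon'.
\end{equation}

\medskip\noindent\emph{Choice of coordinates.}
The map
\[
W(H)=E_HP_T(H)-(q/p)I
\]
is continuous from the space of symmetric matrices of trace zero to itself. We show that it has a zero whose norm is at most a clean constant.

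Let $h_1\ge\cdots\ge h_p$ be the eigenvalues of $H$. Let $s_+$ be the sum of the largest $q$, and let $-s_-$ be the sum of the smallest $q$. Put $q'=\min(q,p-q)$. Since $q\le\lceil p/2\rceil\le2p/3$, we have $q'\ge q/2$, and so $\varepsilon'<q'/p$. Comparing averages of ordered eigenvalues, which sum to zero, gives
\[
s_-\le\frac{p-q'}{q'}\,s_+ .
\]
Also $s_+>0$ unless $H=0$, so $s_+\ge c_p\|H\|$ for some $c_p>0$.

Every $T$ satisfies $\tr\{P_T(H)H\}\ge-s_-$. For a sharper bound, work in an orthonormal eigenbasis of $H$. For a set $A$ of $q$ columns, let $\Delta_{T,A}$ be the corresponding minor of $X_T$, and put $h_A=\sum_{l\in A}h_l$. Differentiating $\frac12\log\det(X_Te^{2tH}X_T^\top)$ at $t=1$ and using the Cauchy--Binet formula gives
\[
\tr\{P_T(H)H\}=\frac{\sum_Ah_A\Delta_{T,A}^2e^{2h_A}}{\sum_A\Delta_{T,A}^2e^{2h_A}} .
\]
Suppose that a cluster has $p$ clean cases. By Laplace expansion of their determinant, some $q$-subset $T$ of them has $|\Delta_{T,\{1,\ldots,q\}}|$ bounded below by a positive clean constant. All its minors are bounded above by a clean constant. For this $T$,
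\[
s_+-\tr\{P_T(H)H\}\le C\sum_A(s_+-h_A)e^{-2(s_+-h_A)}\le C'.
\]
For any other $q$-subset of the cluster, the trace differs by at most $\eta\|H\|$. Combining these bounds with \eqref{eq:frac},
\begin{align*}
\tr\{W(H)H\}&\ge(1-\varepsilon')s_+-\varepsilon's_--C'-\eta\|H\|\\
&\ge\{c_p(1-\varepsilon'p/q')-\eta\}\|H\|-C'.
\end{align*}
Take $\eta$ small enough that the coefficient of $\|H\|$ is positive. Then $W$ points outward on a sphere whose radius is a clean constant. By Brouwer's fixed point theorem it vanishes inside that sphere.

Select a zero $H$ of least norm. This selection uses only the observed design. For designs at which the construction fails, which cannot arise from $k$ replacements, assign the zero penalty. For $q=1$ the equation $W(H)=0$ is the isotropy condition of Tyler (1987) and Forster (2002), used for robust subspace recovery by Hardt and Moitra (2013). Here the subspaces and their weights also change with the coordinates.

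\medskip\noindent\emph{The seminorm.}
Both $e^H$ and $e^{-H}$ are bounded by clean constants. It therefore suffices to prove \eqref{eq:growth} after replacing $X$ by $Xe^H$. We do so and drop $H$ from the notation, so that $EP_T=(q/p)I$.

Let $u_T(\gamma)=X_T^+\gamma_T$, where $X_T^+$ is the Moore--Penrose inverse. Then
\[
u_T(y-X\beta)=u_T(y)-P_T\beta,
\]
and $\|u_T(y)\|\le CY$ for clean $T$. Let $\theta$ be an independent vector, uniform on the sphere in $\R^p$ whose radius makes $E|\theta^\top v|=\|v\|$ for all $v$. Let $\psi_S$ be \eqref{eq:psi} for the family of all $q$-subsets of $S$. Define
\[
N(\gamma)=E\,\psi_S\big((\theta^\top u_{T'}(\gamma))_{T'\subset S}\big).
\]
This is a seminorm of order $j$.

Within $S$, replace each $P_{T'}\beta$ by $P_T\beta$, where $T$ is the sampled subset. This changes $N(y-X\beta)$ by at most $C_p\eta\|\beta\|$, with $C_p$ depending only on $p$. Proposition \ref{prop:vote} now gives
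\[
N(y-X\beta)-N(y)\ge E\Big\{\Big(1-\frac{2|S\cap B|}d\Big)\|P_T\beta\|\Big\}-C_p\eta\|\beta\|-CY.
\]
For $\beta\ne0$ we have $\beta^\top P_T\beta/\|\beta\|\le\|P_T\beta\|\le\|\beta\|$. By \eqref{eq:frac}, the right side is at least
\[
\Big(\frac qp-\frac{2\varepsilon'j}{d}-C_p\eta\Big)\|\beta\|-CY.
\]
The coefficient of $\|\beta\|$ is positive for small $\eta$, because $\varepsilon'<\varepsilon_0$. Proposition \ref{prop:semi} completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:main}(c)}

\noindent\emph{The design.}
Split the cases into groups $I_1,\ldots,I_p$ whose sizes differ by at most one. For $i\in I_l$, let $x_i$ have entry $\delta w_i$ in position $l$ and a vector $\xi_i\in\R^{p-1}$ in the other positions. Begin with
\[
(\xi_i^\top,w_i)=(1,i,\ldots,i^{p-1}).
\]
For a $p$-subset $S$ of one group, the matrix with these rows is invertible. The last row $c_S^\top$ of its inverse computes a divided difference. Its entries are nonzero and alternate in sign, with a positive entry at the largest index. Also $c_S^\top w_S=1$.

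These properties survive a small perturbation of the $\xi_i$. Choose one such that, at $\delta=0$, any $p$ rows not all in one group are independent. This holds generically, since such rows can be matched to distinct columns in their supports. For all small $\delta>0$ the design is then in general position. In what follows, $n$ is large and fixed before $\delta$. Constants in $O(\cdot)$ may depend on $n$, but not on $\delta$ or the penalty.

\medskip\noindent\emph{A consequence of bounded fits.}
Suppose that a Lipschitz penalty of order $p$ withstands $k$ outliers, and let $N=\sum N_S$ be the seminorm in \eqref{eq:ef}. Choose $l$ to maximize $N(Xe_l)$, and call the maximum $M$. Every $X_S$ is invertible and $N\not\equiv0$, so $M>0$. Write $I=I_l$ and $Xe_l=z+\delta w_I$, with $z$ supported outside $I$. Put
\[
\alpha=N(z),\qquad a_S=N_S(X_Se_l),\qquad a=\sum_{S\subset I}a_S .
\]

Let $\nu$ be supported in $I$ and independent of $\delta$. For $S\subset I$, the vector $X_S^{-1}(\delta\nu_S)$ has $l$th entry $c_S^\top\nu_S$, and its other entries are $O(\delta)$. Hence
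\[
N_S(\delta\nu_S)=a_S|c_S^\top\nu_S|+O(\delta M).
\]
If $S$ meets both $I$ and its complement, then $X_S^{-1}=O(1)$, so $N_S$ has Lipschitz constant $O(M)$. Consequently, for every $u$ supported outside $I$,
\[
N(u+\delta\nu)=N(u)+\sum_{S\subset I}a_S|c_S^\top\nu_S|+O(\delta M).
\]
In particular, $M=\alpha+a+O(\delta M)$.

Let $B$ be disjoint from $I$, and apply \eqref{eq:ef} to $z_B+\delta\nu$ with $v=-e_l$. If $|B|+|\operatorname{supp}\nu|\le k$, we obtain
\begin{equation}\label{eq:two}
N(z_B)-N(z-z_B)+\sum_{S\subset I}a_S\{|c_S^\top\nu_S|-|c_S^\top\nu_S-1|\}\le O(\delta M).
\end{equation}
For any $B$ and $\nu$, the left side is at most $\alpha+a$ in absolute value.

\medskip\noindent\emph{Two contamination patterns.}
First take $\nu=0$, and choose $B$ by Proposition \ref{prop:bal}, with $Z$ the complement of $I$ and $\zeta=1/(4p)$. For large $n$, $|B|\le\{1/2-1/(4p)\}n$. If $k$ is at least this large, \eqref{eq:two} gives
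\begin{equation}\label{eq:first}
c\alpha\le a+O(\delta M),
\end{equation}
where $c>0$ depends only on $p$.

Next select every case independently with probability $t<1/2$. Let $B$ be the set of selected cases outside $I$. Set $\nu_i=K^i$ for selected $i\in I$, and $\nu_i=0$ otherwise. Take $K$ so large that, whenever $S\subset I$ contains a selected case, $|c_S^\top\nu_S|\ge1$ and the largest selected index in $S$ determines its sign.

The expression in braces in \eqref{eq:two} is then always $\pm1$. It equals $1$ if the largest selected index is first or third from the top of $S$. Since $p\ge3$, its expectation is at least
\[
2\{t+t(1-t)^2\}-1,
\]
which tends to $1/4$ as $t\to1/2$.

The remaining terms on the left of \eqref{eq:two} have expectation $h(t)$, as in \eqref{eq:h}. This polynomial has degree at most $p$, is bounded by $\alpha$ on $[0,1]$, and vanishes at $1/2$. So $|h(t)|\le C_p(1/2-t)\alpha$. We may therefore fix $t<1/2$, depending only on $p$, for which the left side of \eqref{eq:two} has expectation at least $a/5-c\alpha/10$.

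Now let $k=\lfloor\varepsilon n\rfloor$, where $\max\{t,\,1/2-1/(4p)\}<\varepsilon<1/2$. The probability $\pi_n$ of selecting more than $k$ cases tends to zero. Taking expectations in \eqref{eq:two} gives
\[
a/5-c\alpha/10\le\pi_n(\alpha+a)+O(\delta M).
\]
Together with \eqref{eq:first}, this yields $\alpha+a\le C_p'\pi_n(\alpha+a)+O(\delta M)$, with $C_p'$ depending only on $p$. For large $n$, and then small $\delta$, this contradicts $M=\alpha+a+O(\delta M)$ and $M>0$. Hence $\varepsilon^*(p,p)\le\varepsilon<1/2$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\small
\item Baes, M., Diehl, M. and Necoara, I. (2008). Every continuous nonlinear control system can be obtained by parametric convex programming. \emph{IEEE Trans. Automat. Control} \textbf{53} 1963--1967.
\item Dang, X., Peng, H., Wang, X. and Zhang, H. (2008). Theil--Sen estimators in a multiple linear regression model. Manuscript.
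\item Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. \emph{J. Amer. Statist. Assoc.} \textbf{87} 143--148.
\item Forney, G. D. (1966). Generalized minimum distance decoding. \emph{IEEE Trans. Inform. Theory} \textbf{12} 125--131.
\item Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} \textbf{65} 612--625.
\item Giloni, A., Simonoff, J. S. and Sengupta, B. (2006). Robust weighted LAD regression. \emph{Comput. Statist. Data Anal.} \textbf{50} 3124--3140.
\item Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. In \emph{Proc. 26th Conference on Learning Theory}.
\item Lee, Y., MacEachern, S. N. and Jung, Y. (2012). Regularization of case-specific parameters for robustness and efficiency. \emph{Statist. Sci.} \textbf{27} 350--372.
\item Maronna, R., Bustos, O. and Yohai, V. (1979). Bias- and efficiency-robustness of general M-estimators for regression with random carriers. In \emph{Smoothing Techniques for Curve Estimation}. Springer, Berlin.
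\item Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press, Cambridge, MA.
\item Mizera, I. and M\"uller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. \emph{Ann. Statist.} \textbf{27} 1164--1177.
\item Narasimhan, M. and Bilmes, J. (2005). A submodular-supermodular procedure with applications to discriminative structure learning. In \emph{Proc. 21st Conference on Uncertainty in Artificial Intelligence}.
\item Pensia, A., Jog, V. and Loh, P.-L. (2020). Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976.
\item Ramsey, F. P. (1930). On a problem of formal logic. \emph{Proc. London Math. Soc.} \textbf{30} 264--286.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} \textbf{79} 871--880.
\item Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and Outlier Detection}. Wiley, New York.
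\item She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.} \textbf{106} 626--639.
\item Siegel, A. F. (1982). Robust regression using repeated medians. \emph{Biometrika} \textbf{69} 242--244.
\item Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.
\item Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} \textbf{15} 234--251.
\item Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. \emph{Ann. Statist.} \textbf{15} 642--656.
\end{list}

\end{document}
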